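# DRIFTLESS OPTIMAL CONTROL PROBLEMS WITHOUT TERMINAL CONSTRAINTS: INTERIOR DECAY AND THE PRICE OF REACHING THE TURNPIKE

Claude

*Autonomous unpublished manuscript*

We consider quadratic tracking problems with a free terminal state for smooth driftless systems in $\mathbb R^n$ with $m<n$ unconstrained controls. The vector fields are bracket generating, grow at most linearly and are independent at the target. The turnpike property with interior decay requires that the subinterval $[rT,T]$ contribute $O(1/T)$ to the optimal value. We show that, if no infinite horizon optimal trajectory from the given initial state is singular, this contribution equals $(1-r)\sigma^2/(4T)+o(1/T)$, whatever the degree of nonholonomy. The number $\sigma$ is the marginal price of the omitted terminal constraint. It is positive for all such initial states outside a closed set of dimension at most $m$. Without the assumption on singular trajectories, interior decay is equivalent to $\sigma<\infty$, and the order is exactly $1/T$ for a dense set of initial states. The main tool is a monotonicity formula for the adjoint state. Examples with strictly abnormal minimizers show that interior decay can fail for exactly controllable systems.

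**Keywords:** optimal control, turnpike property, interior decay, nonholonomic system, abnormal minimizer.

## 1. Introduction

The turnpike property says that optimal trajectories on long time intervals spend most of the time near an optimal steady state. It goes back to mathematical economics (Dorfman *et al.*, 1958) and is surveyed by Trélat and Zuazua (2025). For nonlinear ordinary differential equations, exponential estimates were obtained by Trélat and Zuazua (2015) under a Kalman condition, and by Esteve-Yagüe *et al.* (2022) under a linear bound for the norm of steering controls. Algebraic estimates are known for problems with monotone coordinates (Trélat, 2023) and for certain linear oscillating systems in infinite dimensions (Zuyev and Trélat, 2026). Askovic *et al.* (2024) expand the optimal value of linear-quadratic problems for large horizons.

Gugat (2021) introduced the turnpike property with interior decay, and Gugat and Lazar (2023) adapted it to problems without terminal constraints. In their version, the cost incurred on $[rT,T]$ has to be $O(1/T)$. They derive this from a cheap control assumption, under which the decay turns out to be faster than every power of $1/T$. In fact, cheap control leads to exponential decay (see Gugat *et al.*, 2026, and Remark 1 below). This raises a question about the definition itself. Is there a natural class of problems for which $1/T$ is the true order, and what does the constant in front of it measure?

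We answer this question for nonholonomic systems with quadratic cost. They are exactly controllable, but their linearization is not stabilizable. Esteve-Yagüe *et al.* (2022, Remark 3) point out that they lie outside the scope of their method. The closest results that we know are qualitative. For the usual vehicle models and every horizon, there are states arbitrarily near the target from which it is optimal not to move (Müller and Worthmann, 2017; Rosenfelder *et al.*, 2023). In model predictive control one therefore changes the cost (Coron *et al.*, 2020).

We keep the quadratic cost. If no infinite horizon minimizer from the initial state is singular, we show that the optimal state stalls at the distance $\sigma/(2T)+o(1/T)$ from the target. The second half of the time interval then costs $\sigma^2/(8T)+o(1/T)$. Here $\sigma$ is the rate at which cost is saved when the target has to be reached only approximately. The exponent does not depend on the length of the Lie brackets that are needed for controllability. We also show that the assumption on singular minimizers cannot be dropped.

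Section 1.1 introduces the problem. In Section 2 we define interior decay and the price $\sigma$. Section 3 contains a characterization of interior decay (Theorem 1), the asymptotic formula (Theorem 2) and results that allow singular minimizers (Theorem 3). Examples follow in Section 4.

### 1.1. Definition of the optimal control problem

Let $m<n$ and let $g=(g_1,\dots,g_m)\in C^\infty(\mathbb R^n,\mathbb R^{n\times m})$. We consider

$$y'=g(y)u,\qquad y(0)=y_0. \tag{1}$$

The following assumptions hold throughout the paper.

* **(A1)** $|g(y)|\le C(1+|y|)$ for all $y$.
* **(A2)** The matrix $g(0)$ has rank $m$.
* **(A3)** The fields $g_i$ and their iterated Lie brackets span $\mathbb R^n$ at every point.

Put $\ell=|y|^2+|u|^2$. For $T\in(0,\infty]$ we study the problem

$$P(T,y_0):\quad\min_{u\in L^2((0,T),\mathbb R^m)}J_T(u)=\int_0^T\ell\,\mathrm dt\quad\text{subject to (1)}.$$

Positive definite weights are reduced to this form by linear changes of $y$ and $u$. The turnpike is $(y,u)=(0,0)$.

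Let $v(T)$ be the optimal value, and put
$$V=V(y_0)=v(\infty),\qquad \Delta(T)=V-v(T).$$
A solution $(y,u)$ of $P(T,y_0)$ is an *optimal pair*. For $T=\infty$ we also call it a *minimizer*. For an optimal pair we write
$$W(t)=\int_t^T\ell\,\mathrm ds,\qquad E=|y(T)|^2,$$
with $E=0$ if $T=\infty$.

For finite $a>0$ let $F_a(u)=y(a)$. The maps $F_a$ and $J_a$ are smooth on $L^2(0,a)$. For this fact and for the Chow–Rashevskii and ball–box theorems, see Agrachev *et al.* (2019). With $B(y,w)=\sum_iw_iDg_i(y)$, the adjoint equation is

$$p'=-2y-B(y,u)^\top p. \tag{2}$$

For every solution of (2), integration by parts gives

$$\mathrm dJ_a(u)w+p(a)\cdot \mathrm dF_a(u)w=\int_0^a\big(2u+g(y)^\top p\big)\cdot w\,\mathrm dt. \tag{3}$$

A solution of (2) with $2u+g(y)^\top p=0$ is called a *normal lift* of $(y,u)$. The constants $C,c>0$ may change from line to line, but never depend on the horizon.

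**Lemma 1.**

*(a) The function $V$ is finite and continuous, optimal pairs exist, and $\Delta(T)\to0$ locally uniformly in $y_0$. Optimal pairs with horizons $T_k\to\infty$, extended by zero, have a subsequence that converges in $L^2(0,\infty)$ to a minimizer. Its states converge locally uniformly.*

*(b) For $T<\infty$, every optimal pair has a normal lift with $p(T)=0$, and*

$$|y(t)|^2-|u(t)|^2=E\quad\text{for all }t. \tag{4}$$

*This identity also holds for minimizers that have a normal lift.*

*(c) For $T<\infty$, $t\le T$ and $T'>0$ we have*

$$(T-t)E\le W(t)\le\Delta(t), \tag{5}$$

$$\Delta(T')\ge\Delta(T)-(T'-T)E. \tag{6}$$

*Thus $\Delta$ is convex and $\Delta'(T)=-E$ almost everywhere. The bound $W(t)\le\Delta(t)$ also holds for $T=\infty$.*

*(d) All optimal pairs satisfy*

$$|y(t)|^2\le E+CW(t),\qquad |y(t)|+W(t)\le\delta(t), \tag{7}$$

*where $\delta(t)$ decreases to $0$ as $t\to\infty$. Here $C$ and $\delta$ are independent of $T$ and uniform for $y_0$ in a bounded set.*

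*Proof.* (a) By (A1), $|(|y|^2)'|\le C(1+|y|^2)\ell$. Hence states are bounded in terms of $|y_0|$ and their cost. The direct method gives existence and the lower semicontinuity of $v(T)$ in $y_0$.

By the Chow–Rashevskii theorem any two points can be joined, and nearby points can be joined with $|u|=1$ in a short time. Since $V(0)=0$, the function $V$ is finite and continuous.

For $T_k\to\infty$, a subsequence of the optimal pairs converges weakly in $L^2(0,\infty)$, with locally uniform convergence of the states. The limit solves (1), and
$$V\le J_\infty(u)\le\lim v(T_k)\le V.$$
So the limit is a minimizer, the convergence is strong, and $\Delta(T)\to0$. Local uniformity follows from Dini's theorem for upper semicontinuous functions.

(b) Apply (3) with $a=T$ and $p(T)=0$. Along a normal lift, the Hamiltonian $\ell+p\cdot g(y)u=|y|^2-|u|^2$ is constant. For finite $T$ we have $u(T)=0$. For $T=\infty$ the constant is integrable and hence zero.

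(c) We have $v(t)+W(t)\le v(T)\le V$ and $\ell\ge E$. This gives (5), and also (6) for $T'\le T$. For $T'>T$, extend the optimal control by zero.

(d) Integrate $|(|y|^2)'|\le C\ell$ over $[t,T]$, noting that $\liminf_{s\to\infty}|y(s)|=0$ if $T=\infty$. Then use $E\le V/t$ and $W(t)\le\Delta(t)$. ■

## 2. Interior decay and the price of the terminal constraint

For every finite $T$ choose an optimal pair $(y_T,u_T)$. For $r\in(0,1)$ define

$$A_r(T)=\int_{rT}^T|y_T|^2+|u_T|^2\,\mathrm dt.$$

Our results hold for every such choice. The problem is strictly dissipative with zero storage function and $\alpha(z)=z^2/2$, so Definition 3 of Gugat and Lazar (2023) takes the following form.

**Definition 1.** The problem has the *turnpike property with interior decay* for the initial state $y_0$ if $\sup_{T>0}TA_r(T)<\infty$ for some $r\in(0,1/2)$.

**Remark 1.** In our setting, the cheap control assumption in Theorem 1 of Gugat and Lazar (2023) reads $V(z)\le C|z|^2$ for all $z$. It implies $W\le C|y|^2\le -CW'$, and hence exponential decay. By Theorem 3(c) below, it fails for every system that satisfies (A1)–(A3).

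Next we measure what is saved if the turnpike has to be reached only approximately.

**Definition 2.** For $\varepsilon>0$ let

$$D(\varepsilon)=\inf\{J_\tau(u):0\le\tau<\infty,\ |y(\tau)|\le\varepsilon\},\qquad\omega(\varepsilon)=V-D(\varepsilon)\ge0.$$

The *price of the terminal constraint* is

$$\sigma=\sigma(y_0)=\limsup_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\varepsilon}\in[0,\infty].$$

Finiteness of $\sigma$ is a calmness condition in the sense of Clarke (1983). Switching off the control at time $\tau$ shows that $v(T)\le D(\varepsilon)+T\varepsilon^2$, that is,

$$\omega(\varepsilon)\le\Delta(T)+T\varepsilon^2\qquad\text{for all }\varepsilon,T>0. \tag{8}$$

This resembles the relation between the slope of a function and its Moreau–Yosida approximation (Ambrosio *et al.*, 2008, Section 3.1). It is only an inequality, since approaching the turnpike also takes time.

**Definition 3.** A minimizer is *singular* if $\mathrm dF_a(u)$ fails to be surjective for every $a>0$. It is *strictly abnormal* if it has no normal lift. The initial state $y_0$ is *regular* if no minimizer from $y_0$ is singular.

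A minimizer that is not singular has exactly one normal lift. Indeed, $\mathrm dF_a(u)$ is then surjective for all large $a$, and $u$ minimizes $J_a$ among the controls with the same endpoint. The Lagrange multiplier rule and (3) give a unique normal lift on each such interval $[0,a]$.

## 3. Turnpike results

We begin with a characterization of interior decay.

**Theorem 1.** *Let $y_0\in\mathbb R^n$, $r\in(0,1)$, $\beta\in(0,1]$ and $\gamma=\beta/(2-\beta)$. The following statements are equivalent:*

*(i) $\omega(\varepsilon)=O(\varepsilon^\beta)$ as $\varepsilon\to0$;*

*(ii) $\Delta(T)=O(T^{-\gamma})$ as $T\to\infty$;*

*(iii) $A_r(T)=O(T^{-\gamma})$ as $T\to\infty$.*

*In particular, the turnpike property with interior decay holds for $y_0$ if and only if $\sigma(y_0)<\infty$.*

*Proof.* We have $\Delta(T)\le\omega(\varepsilon)$ whenever $\varepsilon>\sqrt E$. Hence (i) gives $\Delta\le CE^{\beta/2}$ for large $T$. This means $\Delta'\le-c\Delta^{2/\beta}$ almost everywhere, and integration yields (ii). Conversely, (ii) and (8) with $T=\varepsilon^{\beta-2}$ give (i).

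By (5), $A_r(T)\le\Delta(rT)$, so (ii) implies (iii). Also by (5), $-\Delta'(T)\le A_r(T)/((1-r)T)$ almost everywhere. Integration over $(T,\infty)$ shows that (iii) implies (ii). ■

**Remark 2.** Suppose that brackets of length at most $s$ span $\mathbb R^n$ at the origin. The ball–box theorem gives $\omega(\varepsilon)\le\sup_{|z|\le\varepsilon}V(z)\le C\varepsilon^{2/s}$. This estimate of the control cost therefore yields only $A_r(T)=O(T^{-1/(s-1)})$.

Our main result shows that, for regular initial states, $s$ plays no role in the order.

**Theorem 2.** *Let $y_0$ be regular. For the normal lift $p$ of every minimizer $(y,u)$, the limit $\pi(u)=\lim_{t\to\infty}|p(t)|$ exists, and*

$$\sigma=\lim_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\varepsilon}=\max_u\pi(u)<\infty, \tag{9}$$

*where the maximum is taken over all minimizers from $y_0$. For every $r\in(0,1)$,*

$$\lim_{T\to\infty}T\,A_r(T)=\frac{(1-r)\,\sigma^2}{4}. \tag{10}$$

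*Moreover, as $T\to\infty$,*

$$T\Delta(T)\to\frac{\sigma^2}{4},\qquad T|y_T(T)|\to\frac\sigma2,\qquad T\int_{rT}^T|u_T|^2\,\mathrm dt\to0.$$

The next theorem does not require regularity.

**Theorem 3.**

*(a) Suppose that there are $q\in\mathbb R^n$ and $K\ge0$ with*

$$V(y_0+h)\ge V(y_0)+q\cdot h-K|h|^2\quad\text{for all small }h. \tag{11}$$

*Then the turnpike property with interior decay holds for $y_0$.*

*(b) If the turnpike property with interior decay holds for $y_0$, then no minimizer from $y_0$ is strictly abnormal.*

*(c) There is a closed set $\Sigma\subset\mathbb R^n$ of Hausdorff dimension at most $m$ such that $\liminf_{T\to\infty}TA_r(T)>0$ for all $y_0\notin\Sigma$ and $r\in(0,1)$.*

**Corollary 1.** *For regular $y_0\notin\Sigma$, the limit (10) is positive. For every system that satisfies (A1)–(A3), there is a dense set of initial states for which*

$$0<\liminf_{T\to\infty}TA_r(T)\le\limsup_{T\to\infty}TA_r(T)<\infty.$$

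*Proof.* The first claim follows from Theorem 3(c). For any $\bar y$ and large $K$, the function $V+K|\cdot-\bar y|^2$ attains its minimum near $\bar y$, and (11) holds at the minimum point. So (11) holds on a dense set. This set stays dense after removing the closed nowhere dense set $\Sigma$. ■

Subgradient conditions such as (11) were used to deal with abnormal minimizers by Rifford and Trélat (2005) and Agrachev (2009).

The idea of the proofs is to reach the turnpike by shifting the whole past of an optimal trajectory. This replaces the expensive local maneuver behind Remark 2. We have no bound for $\int_0^T|u|\,\mathrm dt$ that is uniform in $T$, so Gronwall's inequality does not control the shift directly. We first integrate by parts, as in the theory of highly oscillating inputs (Kurzweil and Jarník, 1987).

Let $G$ be the Moore–Penrose inverse of $g(0)$, and put $x=Gy$. By (A2), $Gg(0)=I$. Hence optimal pairs satisfy

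$$|u-x'|=|G(g(0)-g(y))u|\le C|y||u|. \tag{12}$$

**Lemma 2.** *There are $\rho>0$ and a function $\kappa$ with $\kappa(t)\to0$ as $t\to\infty$ such that the following holds for all optimal pairs from $y_0$. Let $t\le T$ be finite and $|h|\le\rho$, and let $\xi$ solve*
$$\xi'=g(\xi)u,\qquad\xi(t)=y(t)+h.$$
*Then $|\xi-y|\le C|h|$ on the whole time interval. For $0\le a\le t$, $h_a=\xi(a)-y(a)$ and every solution $p$ of (2),*

$$\int_a^t|\xi|^2-|y|^2\,\mathrm ds\le p(a)\cdot h_a-p(t)\cdot h+\big(C|p(a)|+(1+\kappa(t))\,t\big)|h|^2. \tag{13}$$

*Proof.* Let $\Phi_{s,t}$ be the flow of $\xi'=g(\xi)u$ from time $t$ to time $s$. We claim that there is $b_0$ such that, on the unit ball,
$$\|\Phi_{s,t}-\mathrm{id}\|_{C^2}\le C\delta(b)\qquad\text{for }s,t\ge b\ge b_0.$$

To see this, cut off $g$ outside the ball of radius $2$, so that it has compact support. Put $\Psi_t(\xi)=\xi-g(\xi)x(t)$. By (7), for $t\ge b\ge b_0$ with $b_0$ large, $\Psi_t$ is a diffeomorphism of $\mathbb R^n$ with $\|\Psi_t^{\pm1}-\mathrm{id}\|_{C^2}\le C\delta(b)$. The variable $\zeta=\Psi_t(\xi)$ satisfies
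$$\zeta'=g(\xi)(u-x')-B(\xi,x)g(\xi)u,\qquad \xi=\Psi_t^{-1}(\zeta).$$
By (12), the right-hand side has $C^2$ norm at most $C\ell$ as a function of $\zeta$. Moreover, $\int_b^T\ell\,\mathrm dt\le\delta(b)$.

Apply Gronwall's inequality to this equation and its first two variational equations. It shows that the flow of $\zeta$ is $C\delta(b)$-close to the identity in $C^2$. Composition with $\Psi_t$ and $\Psi_s^{-1}$ proves the claim, because for large $b_0$ trajectories from the unit ball never reach the cut-off region.

On $[0,b_0]$ we have $\int|u|\,\mathrm dt\le\sqrt{b_0V}$. So the flow on this interval is bounded in $C^2$ on bounded sets. Put $M(s,t)=D\Phi_{s,t}(y(t))$. Combining the two time ranges, we obtain for small $\rho$

$$\begin{aligned}|\xi(s)-y(s)|&\le\big(1+\kappa_0(\min\{s,t\})\big)|h|,\\ |\xi(s)-y(s)-M(s,t)h|&\le C|h|^2,\end{aligned} \tag{14}$$

where $\kappa_0$ is bounded and tends to zero at infinity.

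Now write $|\xi|^2-|y|^2=2y\cdot(\xi-y)+|\xi-y|^2$. By (2), we have $\partial_s\big(p(s)\cdot M(s,t)h\big)=-2y(s)\cdot M(s,t)h$. Hence
$$\int_a^t2y\cdot M(s,t)h\,\mathrm ds\le p(a)\cdot h_a-p(t)\cdot h+C|p(a)||h|^2.$$
By (14), the remaining terms are at most $|h|^2$ times
$$C\int_0^t|y|\,\mathrm ds+\int_0^t(1+\kappa_0)^2\,\mathrm ds\le C\sqrt{tV}+t+o(t).$$
This proves (13). ■

For a solution $p$ of (2) along an optimal pair, define

$$Q=|p|^2+2p\cdot B(0,x)p,\qquad R(t)=V-J_t(u),\qquad\Lambda(t)=Q(t)+4tR(t).$$

Note that $R(t)=W(t)+\Delta(T)\ge0$, where $\Delta(\infty)=0$, and that $R'=-\ell$. We also have $Q=(1+O(|y|))|p|^2$.

The second term of $Q$ removes the part of $(|p|^2)'=-4p\cdot y-2p\cdot B(y,u)p$ that is only of order $|p|^2|u|$. Indeed, (12) gives $|B(y,u)-B(0,x')|\le C\ell$, and (2) gives $|x||p'|\le C(1+|p|)\ell$. Therefore

$$|Q'+4p\cdot y|\le C(|p|+|p|^2)\,\ell. \tag{15}$$

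The next lemma says that $\Lambda$ is almost decreasing.

**Lemma 3.** *There are constants $b_1,C_0$ with the following property. Consider an optimal pair from $y_0$ that satisfies (4), and any solution $p$ of (2). Let $b\ge b_1$, $T\ge2b$ and $\eta\in[0,1/2]$. Suppose that*

$$R(t)\le p(t)\cdot y(t)+(1+\eta)\,t\,|y(t)|^2 \tag{16}$$

*for all finite $t\in[b,T]$. Then, for all these $t$,*

$$1+\Lambda(t)+2\int_b^ts|u|^2\,\mathrm ds\le(1+8\eta)\exp\big(C_0\Delta(b)\big)\big(1+\Lambda(b)\big). \tag{17}$$

*Proof.* Take $b_1$ so large that $|p|^2\le2Q$ for $t\ge b_1$. By (15), (16) and (4),

$$\begin{aligned}\Lambda'&\le-4p\cdot y+4R-4t\ell+C_0(1+Q)\ell\\&\le-4(1-\eta)\,t|u|^2+4\eta tE+C_0(1+Q)\ell.\end{aligned} \tag{18}$$

Let $X(t)$ be the left-hand side of (17). Then $X'\le4\eta tE+C_0\ell X$. Since $W(b)\le\Delta(b)$, Gronwall's inequality gives
$$X(t)\le\exp\big(C_0\Delta(b)\big)\big(X(b)+2\eta t^2E\big).$$
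For $T=\infty$ we have $E=0$, and (17) follows.

For finite $T$, enlarge $b_1$ so that the exponential factor is at most $2$. By (5),
$$T^2E\le2TW(T/2)\le X(T/2)\le2X(b)+\tfrac12T^2E.$$
Hence $T^2E\le4X(b)$, which again yields (17). ■

*Proof.* (Theorem 2)

*Step 1: The cost of a shift.* Let $(y,u)$ be a minimizer. Choose $a$ and an $n$-dimensional subspace $N\subset L^2(0,a)$ on which $\mathrm dF_a(u)$ is bijective. Consider any optimal pair $(\tilde y,\tilde u)$ with a normal lift $\tilde p$ such that $\tilde u$ lies in a small fixed neighborhood of $u$ in $L^2(0,a)$. Identity (3), restricted to $N$, shows that $\tilde p(a)$ is a bounded continuous function of $\tilde u$.

For small $h_a$, the inverse function theorem gives $w\in N$ with
$$\|w\|\le C|h_a|,\qquad F_a(\tilde u+w)=\tilde y(a)+h_a.$$
By (3), $\tilde u$ is a critical point of $J_a+\tilde p(a)\cdot F_a$. Therefore
$$J_a(\tilde u+w)\le J_a(\tilde u)-\tilde p(a)\cdot h_a+C|h_a|^2.$$
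This is the usual semiconcavity argument in the absence of singular minimizers (cf. Cannarsa and Rifford, 2008).

Given $t\ge a$ and a small $h$, take $h_a$ from Lemma 2. Use $\tilde u+w$ on $[0,a]$ and $\tilde u$ on $[a,t]$. By (13), this control steers $y_0$ to $\tilde y(t)+h$ at a cost of at most

$$J_t(\tilde u)-\tilde p(t)\cdot h+(1+\kappa_1(t))\,t|h|^2. \tag{19}$$

Here $\kappa_1$ decreases to zero. Neither $\kappa_1$ nor the admissible size of $h$ depends on $(\tilde y,\tilde u)$, and the admissible size does not depend on $t$.

By (7), we may take $h=-\tilde y(t)$ for all $t\ge b$ if $b$ is large. The state then reaches the origin and can stay there at no cost, so (19) is at least $V$. This is (16) for $(\tilde y,\tilde u,\tilde p)$, with $\eta=\kappa_1(b)$.

*Step 2: The infinite horizon.* Apply Lemma 3 to the minimizer itself. It shows that $\int_0^\infty s|u|^2\,\mathrm ds<\infty$. Since $\ell=2|u|^2$, we obtain $tW(t)\to0$.

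Letting first $t\to\infty$ and then $b\to\infty$ in (17) gives $\limsup\Lambda\le\liminf\Lambda<\infty$. Hence $\pi(u)$ exists and $\Lambda(t)\to\pi(u)^2$.

Fix $\theta>0$. For small $\varepsilon$, choose $t\in[\theta/\varepsilon,2\theta/\varepsilon]$ with
$$|y(t)|^2\le\frac\varepsilon\theta\,W(\theta/\varepsilon)=o(\varepsilon^2).$$
In (19), take $h$ with $|h|=\varepsilon-|y(t)|$ and $p(t)\cdot h=|p(t)||h|$. This gives
$$D(\varepsilon)\le V-\pi(u)\varepsilon+2\theta\varepsilon+o(\varepsilon).$$
Since $\theta$ and the minimizer are arbitrary,
$$\sigma_-:=\liminf_{\varepsilon\to0}\frac{\omega(\varepsilon)}\varepsilon\ge\pi^*:=\sup_u\pi(u).$$
Put $\varepsilon=\lambda/T$ in (8), let $T\to\infty$, and optimize over $\lambda>0$. We obtain

$$\liminf_{T\to\infty}4T\Delta(T)\ge\sigma_-^2\ge(\pi^*)^2. \tag{20}$$

*Step 3: Finite horizons.* Let $T_k\to\infty$, with optimal pairs $(y_k,u_k)$ and normal lifts $p_k$ such that $p_k(T_k)=0$. By Lemma 1, after passing to a subsequence the pairs converge to a minimizer $(y,u)$.

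Step 1 applies for large $k$ and gives $p_k(a)\to p(a)$. Hence $\Lambda_k(b)\to\Lambda(b)$ for every fixed $b$. We also have $\Lambda_k(T_k)=4T_k\Delta(T_k)$. Use (17) at $t=T_k$, and let first $k\to\infty$ and then $b\to\infty$. This yields
$$\limsup_{k\to\infty}\Big(4T_k\Delta(T_k)+2rT_k\int_{rT_k}^{T_k}|u_k|^2\,\mathrm dt\Big)\le\pi(u)^2.$$

Comparison with (20) shows that $\pi(u)=\pi^*=\sigma_-<\infty$. As the sequence $T_k$ was arbitrary,
$$4T\Delta(T)\to(\pi^*)^2,\qquad T\int_{rT}^T|u_T|^2\,\mathrm dt\to0.$$
Now (8) with $T=\lambda/\varepsilon$ gives $\sigma\le(\pi^*)^2/(4\lambda)+\lambda$ for all $\lambda>0$. Thus $\sigma\le\pi^*$, and (9) follows.

*Step 4: The terminal distance.* By (6) with $T'=\theta T$,
$$(\theta-1)T^2E\ge T\Delta(T)-T\Delta(\theta T)\longrightarrow\frac{\sigma^2}4\,\frac{\theta-1}\theta.$$
Divide by $\theta-1$ and let $\theta\to1$ from both sides. This gives $T^2E\to\sigma^2/4$. Finally, (4) implies
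$$A_r(T)=(1-r)TE+2\int_{rT}^T|u_T|^2\,\mathrm dt,$$
and (10) follows. ■

*Proof.* (Theorem 3)

(a) Along an optimal pair with finite horizon, let $p$ solve (2) with $p(0)=q$. This need not be a normal lift. For large $t$, apply Lemma 2 with $a=0$ and $h=-y(t)$. The trajectory $\xi$ joins $y_0+h_0$ to the origin, and $|h_0|\le C|y(t)|$. By (11) and (13),
$$\begin{aligned}V(y_0)+q\cdot h_0-K|h_0|^2&\le V(y_0+h_0)\\&\le J_t(u)+q\cdot h_0+p(t)\cdot y(t)+\big(C|q|+(1+\kappa(t))t\big)|y(t)|^2.\end{aligned}$$

So (16) holds with $\eta=1/2$ and some $b$ that is independent of $T$. By Gronwall's inequality on $[0,b]$, the number $\Lambda(b)$ is bounded independently of $T$. Lemma 3 gives $4T\Delta(T)\le\Lambda(T)\le C$, and Theorem 1 applies.

(b) Let $(y,u)$ be a minimizer, let $a>0$ and let $w\in\ker \mathrm dF_a(u)$. Use the control $u+\varepsilon w$ on $[0,a]$ and $u$ afterwards. Its state $\xi$ satisfies $\xi(a)-y(a)=O(\varepsilon^2)$. By Lemma 2, $|\xi-y|\le C\varepsilon^2$ on $[a,\infty)$.

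By Theorem 1, $W(t)\le\Delta(t)\le C/t$. Hence there is $\tau\in[\varepsilon^{-3/2},2\varepsilon^{-3/2}]$ with $|\xi(\tau)|\le C\varepsilon^{3/2}$. The cost up to time $\tau$ is at most
$$V+\varepsilon\,\mathrm dJ_a(u)w+C\big(\varepsilon^2+\varepsilon^2\sqrt{\tau}+\varepsilon^4\tau\big)=V+\varepsilon\,\mathrm dJ_a(u)w+o(\varepsilon).$$
Since $\sigma<\infty$, this cost is at least $V-O(\varepsilon^{3/2})$. Applying this to $\pm w$ gives $\mathrm dJ_a(u)w=0$.

By (3), there is thus a normal lift on $[0,a]$. The initial values of these lifts form nonempty affine subspaces of $\mathbb R^n$ that decrease as $a$ grows. They have a common point, which defines a normal lift on $[0,\infty)$.

(c) Let $\Sigma_0$ be the set of initial states that admit optimal pairs with $T_k\to\infty$ and $T_k^2E_k\to0$. Let $\Sigma$ be its closure. By (5), it suffices to bound the dimension of $\Sigma$. In what follows, $y_0\in\Sigma_0$ lies in a fixed ball, and all constants are uniform on this ball.

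Consider such a pair and its normal lift with $p(T)=0$. Let $\nu>0$ be small and $b$ be large. Suppose that $|p|\le\nu$ on an interval $[t_*,T]$ with $t_*\ge b$. The vector $g(0)x$ is the orthogonal projection of $y$ onto the range of $g(0)$. Hence (2), (12) and $g(y)^\top p=-2u$ give
$$(p\cdot y)'\ge-(2+C\nu)\ell,\qquad\big(p\cdot g(0)x\big)'\le-2|u|^2+C\nu\ell.$$
Also $|p\cdot g(0)x|\le C|y|^2$, because $|u|\le|y|$. For small $\nu$ and $t\ge t_*$, integration up to $T$ yields
$$p(t)\cdot y(t)\le3W(t),\qquad2\int_t^T|u|^2\,\mathrm ds\le C|y(t)|^2+\tfrac12W(t).$$

By (4), the second inequality gives the first estimate in

$$W(t)\le C|y(t)|^2+2TE,\qquad|p(t)|^2\le C\big(W(t)+T^2E\big). \tag{21}$$

To obtain the second estimate, integrate (15) and use $Q(T)=0$:
$$|p(t)|^2\le2Q(t)\le24\int_t^TW\,\mathrm ds+CW(t).$$
By the first estimate, the integral is at most $CW(t)+2T^2E$.

If $b$ is large and $T^2E$ is small, (21) gives $|p|<\nu$ on $[t_*,T]$. By continuation backward from $T$, (21) then holds on all of $[b,T]$. Gronwall's inequality bounds $p$ on $[0,b]$.

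Now pass to the limit along a subsequence, using Lemma 1(a). We obtain a minimizer with a normal lift such that $W\le C|y|^2\le-CW'$ and $|p|^2\le CW$ on $[b,\infty)$. Together with (7), this gives

$$|y(t)|+|p(t)|\le C\exp(-ct)\qquad(t\ge0). \tag{22}$$

The pair $(y,p)$ solves the autonomous system (1), (2) with $u=-\frac12g(y)^\top p$. Its linearization at the origin is
$$y'=-\tfrac12g(0)g(0)^\top p,\qquad p'=-2y.$$
It has $m$ negative and $m$ positive eigenvalues, and all others are zero. By the stable manifold theorem (Hartman, 2002, Chapter IX), every solution that converges exponentially to the origin eventually lies on the local strong stable manifold, which is $C^1$ and has dimension $m$.

The initial values of the solutions that satisfy (22) therefore form a compact subset of a countable union of $m$-dimensional manifolds. The projection of this set to the $y$-space is compact and has Hausdorff dimension at most $m$. It contains the part of $\Sigma_0$ in our ball, and hence the closure of that part. ■

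## 4. Examples

We use the following standard criterion. The map $\mathrm dF_a(u)$ fails to be surjective exactly when $\lambda'=-B(y,u)^\top\lambda$ has a nonzero solution with $g(y)^\top\lambda=0$ on $[0,a]$.

**Example 1.** (*Chained systems*) For $n\ge3$ consider
$$y_1'=u_1,\qquad y_2'=u_2,\qquad y_i'=y_{i-1}u_1\quad(3\le i\le n).$$
Brackets of length $n-1$ are needed here. A covector as above satisfies
$$0=\lambda_2(t)=\sum_{i=0}^{n-2}\lambda_{2+i}(0)\,\frac{(y_1(0)-y_1(t))^i}{i!}.$$
If $y_1$ is not constant, then $\lambda_2=\dots=\lambda_n=0$, and $\lambda\cdot g_1=0$ gives $\lambda=0$. So a singular minimizer has $u_1=0$. Since it tends to the origin, it lies on the $y_2$-axis.

Hence every initial state off this axis is regular. On the axis, $u_1=0$ is optimal and $v(T)=|y_0|^2\tanh T$. Thus, in every dimension, interior decay holds for all initial states, and (10) holds with $\sigma>0$ for almost all of them. Remark 2 would give only the order $T^{-1/(n-2)}$. ♦

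**Example 2.** (*Analytic systems in three dimensions*) Let $n=3$ and $m=2$, and let $g$ be real analytic. By (A2) and (A3), the function $\det(g_1,g_2,[g_1,g_2])$ does not vanish identically. So its zero set $Z$ is a closed null set.

Differentiating $g(y)^\top\lambda=0$ gives $u_i\,\lambda\cdot[g_1,g_2]=0$ for $i=1,2$. Hence a singular minimizer cannot move while it is outside $Z$. Every $y_0\notin Z\cup\{0\}$ is therefore regular, and (10) holds with $\sigma>0$ for almost every initial state. For the unicycle and Brockett's integrator, $Z$ is empty. ♦

**Example 3.** (*Failure of interior decay*) We adapt the abnormal minimizers of Montgomery (1994) and the minimality argument of Liu and Sussmann (1995).

Fix an integer $j\ge1$. Write $y=(x,z)\in\mathbb C\times\mathbb R$, $u\in\mathbb C$ and $\zeta=x^2=\zeta_1+\mathrm i\zeta_2$. Let $\chi(x)$ be smooth, positive and rapidly decreasing, with $\chi=1/(1-\zeta_2)$ for $|\zeta|\le1/2$. Consider
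$$x'=\chi u,\qquad z'=\zeta_2^{2j}\,\zeta_1'=\zeta_2^{2j}\operatorname{Re}(2x\chi u).$$
Assumptions (A1) and (A2) are clear. We have $\mathrm d(\zeta_2^{2j}\mathrm d\zeta_1)=f\,\mathrm dx_1\wedge \mathrm dx_2$ with a nonzero polynomial $f$. Up to sign, the brackets of the fields $g_i/\chi$ include all the fields $(\partial^\alpha f)\,\partial_z$. So (A3) holds.

Let $L_0=1/(8j+4)$ and $y_0=(\sqrt{L_0},0)$. We claim that, for large $T$,

$$c\,T^{-1/(4j-1)}\le A_r(T)\le C\,T^{-1/(4j-1)}. \tag{23}$$

The trajectory $x=\sqrt{L_0}\exp(-t)$, $z=0$ has cost $L_0$, so $V\le L_0$.

*Lower bound for $D$.* Consider a trajectory with cost at most $L_0$ and $|y(\tau)|\le\varepsilon$, where $\varepsilon^2\le L_0$. As long as $|\zeta|\le1/2$,
$$\ell\ge2|x||u|=(1-\zeta_2)|\zeta'|\ge\tfrac12|\zeta'|.$$
So the curve $\zeta$ has length at most $2L_0$ and stays in $|\zeta|\le1/4$.

Append the segment from $\zeta(\tau)$ to $0$. We obtain a curve $\Gamma$ from $L_0$ to $0$ of length $L=L_0+d\le3L_0$, with $|\int_\Gamma\zeta_2^{2j}\mathrm d\zeta_1|\le2\varepsilon$. Let $s$ denote arc length, and put
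$$H=\max_\Gamma|\zeta_2|,\qquad I=\int_\Gamma\zeta_2^{2j}\,\mathrm ds.$$
The function $\zeta_2$ vanishes at both ends of $\Gamma$. The measure $\mathrm ds+\mathrm d\zeta_1$ is nonnegative and has mass $d$. Hence
$$\frac{2H^{2j+1}}{2j+1}\le I\le2\varepsilon+H^{2j}d.$$

Thus either $I\le4\varepsilon$, or $I\le2H^{2j}d$ and $H\le(2j+1)d$. Hölder's inequality gives
$$\int_\Gamma\zeta_2\,\mathrm ds\le L^{1-1/(2j)}I^{1/(2j)}.$$
In the first case the right-hand side is at most $(4\varepsilon)^{1/(2j)}$. In the second case it is at most $4L_0H\le d$, since $L$ and $2d$ do not exceed $4L_0$. In both cases,
$$\int_\Gamma(1-\zeta_2)\,\mathrm ds\ge L_0-(4\varepsilon)^{1/(2j)}.$$
The appended segment contributes at most $2\varepsilon^2$. Therefore $D(\varepsilon)\ge L_0-C\varepsilon^{1/(2j)}$. It follows that $V=L_0$ and $\omega(\varepsilon)\le C\varepsilon^{1/(2j)}$.

*Upper bound for $D$.* Take a nonzero function $\phi\ge0$ in $C_c^\infty(0,L_0)$ and a small $\mu>0$. Follow the graph $\zeta_2=\mu\phi(\zeta_1)$ toward the origin with $|u|=|x|$, and stop when $|x|=\mu^{2j}$. This takes time $O(\log(1/\mu))$, and $|z|\le C\mu^{2j}$ throughout. The cost is at most
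$$L_0-\mu\int_0^{L_0}\phi\,\mathrm d\zeta_1+O(\mu^2).$$
Hence $\omega(\varepsilon)\ge c\,\varepsilon^{1/(2j)}$.

The same deformation, performed with $\zeta_1(t)$ unchanged, lowers $J_a$ to first order in $\mu$ for large $a$, while it changes $F_a$ only by $O(\mu^{2j})$. By (3), the straight minimizer is strictly abnormal.

*The rate.* Theorem 1 and (8) now show that $\Delta(T)$ lies between two positive multiples of $T^{-1/(4j-1)}$. By (5) and (6), for $\theta>1$,
$$\frac{1-r}{\theta-1}\big(\Delta(T)-\Delta(\theta T)\big)\le A_r(T)\le\Delta(rT).$$
A large fixed $\theta$ gives (23). Thus exact controllability and strict dissipativity do not imply interior decay, and the true exponent can be arbitrarily small. ♦

## 5. Conclusion

For driftless systems that satisfy (A1)–(A3), interior decay holds exactly when the omitted terminal constraint has a finite price $\sigma$. For regular initial states, the cost on $[rT,T]$ is $(1-r)\sigma^2/(4T)+o(1/T)$, and $\sigma$ is positive outside a closed set of dimension at most $m$. So the order $1/T$ in the definition of interior decay is the typical one for chained systems and for analytic two-input systems in three dimensions. A strictly abnormal minimizer always destroys the property.

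We have not shown that regular initial states are dense for every system. In general, we obtain on a dense set only the two-sided estimate of Corollary 1. It also remains open whether the limit (10) exists whenever $\sigma$ is finite. Finally, Lemma 2 uses the absence of a drift. It would be interesting to find a version of the monotonicity formula (18) for systems with a conservative drift, such as bilinear wave or Schrödinger equations.

## References

Agrachev, A. (2009). Any sub-Riemannian metric has points of smoothness, *Doklady Mathematics* **79**(1): 45–47.

Agrachev, A., Barilari, D. and Boscain, U. (2019). *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, Cambridge.

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd Edn, Birkhäuser, Basel.

Askovic, V., Trélat, E. and Zidani, H. (2024). Linear quadratic optimal control turnpike in finite and infinite dimension: Two-term expansion of the value function, arXiv:2312.15938.

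Cannarsa, P. and Rifford, L. (2008). Semiconcavity results for optimal control problems admitting no singular minimizing controls, *Annales de l'Institut Henri Poincaré C* **25**(4): 773–802.

Clarke, F.H. (1983). *Optimization and Nonsmooth Analysis*, Wiley, New York.

Coron, J.-M., Grüne, L. and Worthmann, K. (2020). Model predictive control, cost controllability, and homogeneity, *SIAM Journal on Control and Optimization* **58**(5): 2979–2996.

Dorfman, R., Samuelson, P.A. and Solow, R.M. (1958). *Linear Programming and Economic Analysis*, McGraw-Hill, New York.

Esteve-Yagüe, C., Geshkovski, B., Pighin, D. and Zuazua, E. (2022). Turnpike in Lipschitz-nonlinear optimal control, *Nonlinearity* **35**(4): 1652–1701.

Gugat, M. (2021). On the turnpike property with interior decay for optimal control problems, *Mathematics of Control, Signals, and Systems* **33**: 237–258.

Gugat, M., Herty, M., Schuster, M. and Zhou, Y. (2026). Optimal nodal control and the exponential turnpike property for the flow in gas networks, arXiv:2609.26572.

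Gugat, M. and Lazar, M. (2023). Optimal control problems without terminal constraints: The turnpike property with interior decay, *International Journal of Applied Mathematics and Computer Science* **33**(3): 429–438.

Hartman, P. (2002). *Ordinary Differential Equations*, 2nd Edn, SIAM, Philadelphia.

Kurzweil, J. and Jarník, J. (1987). Limit processes in ordinary differential equations, *Zeitschrift für angewandte Mathematik und Physik* **38**: 241–256.

Liu, W. and Sussmann, H.J. (1995). Shortest paths for sub-Riemannian metrics on rank-two distributions, *Memoirs of the American Mathematical Society* **118**(564).

Montgomery, R. (1994). Abnormal minimizers, *SIAM Journal on Control and Optimization* **32**(6): 1605–1620.

Müller, M.A. and Worthmann, K. (2017). Quadratic costs do not always work in MPC, *Automatica* **82**: 269–277.

Rifford, L. and Trélat, E. (2005). Morse–Sard type results in sub-Riemannian geometry, *Mathematische Annalen* **332**: 145–159.

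Rosenfelder, M., Ebel, H., Krauspenhaar, J. and Eberhard, P. (2023). Model predictive control of non-holonomic systems: Beyond differential-drive vehicles, *Automatica* **152**: 110972.

Trélat, E. (2023). Linear turnpike theorem, *Mathematics of Control, Signals, and Systems* **35**: 685–739.

Trélat, E. and Zuazua, E. (2015). The turnpike property in finite-dimensional nonlinear optimal control, *Journal of Differential Equations* **258**(1): 81–114.

Trélat, E. and Zuazua, E. (2025). Turnpike in optimal control and beyond: A survey, arXiv:2503.20342.

Zuyev, A. and Trélat, E. (2026). Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067.
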